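# Stable 2D Phase Retrieval in Polynomial Time from $1+o(1)$ Intensities per Pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real image with $n$ pixels has about $2n$ independent Fourier intensities. Kogan, Eldar and Oron showed that $n+1$ numbers already determine almost every image: the 1D autocorrelation of its vectorization and one further entry of its 2D autocorrelation. Their method needs exact data and examines exponentially many candidates. In this paper we show that asymptotically the same number of measurements permits efficient and stable recovery. After a small random perturbation, any real image can be recovered in polynomial time from $(1+o(1))n$ of its Fourier intensities, in the presence of adversarial noise of inverse polynomial size. No mask or reference signal is used, and the result holds in every dimension from two on. We also prove that $k$ measurements added to the 1D autocorrelation must carry $\Omega(n/k)$ bits each. The number of additional measurements needed to tolerate inverse polynomial noise is therefore $n/\log n$, up to a factor of order $\log\log n$.

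## I. Introduction

Detectors in optics, crystallography and astronomy record the magnitude of a Fourier transform and lose its phase. In one dimension this loss is severe. Reflecting a zero of the $z$-transform across the unit circle preserves the magnitude, so exponentially many signals share the same data [1]. In two dimensions the $z$-transform is generically irreducible, and the magnitude determines almost every image up to trivial ambiguities [2], [3].

The classical 2D result uses the whole autocorrelation, which corresponds to oversampling by two along each axis. Miao, Sayre and Chapman [4] argued from a count of unknowns, and from simulations, that any total oversampling ratio above two should suffice. For a real image this means slightly more than one independent intensity per pixel. Kogan, Eldar and Oron [5] proved uniqueness at this rate. They showed that the 1D autocorrelation of the vectorized image and a single additional constraint determine almost every image. Related 1D results appear in [6]. The recovery procedure of [5], however, lists all solutions of the 1D problem and tests each one exactly.

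The known algorithms with guarantees need more data or different data. Direct methods separate the zero set of the image from that of its reflection [7], [8], starting from the full autocorrelation. Other methods use random masks [9] or a strong reference impulse [10]. Lattice reduction solves phase retrieval from $n+1$ independent Gaussian measurements, provided the noise is exponentially small [11], [12]. The poor conditioning of the Fourier problem is studied in [13]. To our knowledge, no efficient and stable method was known for general real-valued images near the sampling rate of [4] and [5].

We give such a method. To the 1D autocorrelation we add the intensities on a sparse family of lines in the frequency plane. Once the 1D problem on a line is solved, that line supplies equations that are *linear* in the unknown choices of zeros. These equations are also *local*, so they can be solved by lattice reduction in a very small dimension. Their solution settles the 1D problem on the next line. Each step ends with a discrete decision, and errors do not accumulate. We complement the algorithm with a nearly matching lower bound on the precision. In particular, the single constraint of [5] must be known to exponential accuracy.

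Several ingredients have earlier origins. Matching 1D solutions along intersecting lines goes back to [14]. Linearizing a choice of factors and applying lattice reduction is the idea of van Hoeij's factoring algorithm [15]. Excluding short integer relations by a union bound follows Frieze [16]. Our first step adapts zero tracking [7], [8], and its analysis is related to the trace test [17]. The input model is that of smoothed analysis [18].

Section II sets up the problem and states the results. Section III describes the measurements and derives the linear equations. Section IV solves them and proves the recovery theorem. Section V proves the lower bound. The nondegeneracy estimates and the first step of the algorithm are treated in the Appendix.

## II. Phase Retrieval in One and Two Dimensions

Throughout, $n$ is the number of pixels and is assumed large. The letters $C,c$ denote positive constants that may change from line to line and depend only on the exponent $\kappa$ in (2) below. *With high probability* means with probability $1-O(1/n)$.

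### A. 1D Phase Retrieval

We identify a vector with the polynomial having its entries as coefficients, and write $\|p\|_1$ for the sum of their moduli. For $p$ of degree $d$ let
$$p^\#(z)=z^d\,\overline{p(1/\bar z)}.$$
On the unit circle $pp^\#=z^d|p|^2$. The coefficients of $pp^\#$ form the autocorrelation of $p$, and an inverse DFT obtains them from $2d+1$ equispaced intensities. The zeros of $pp^\#$ come in pairs $(\beta,1/\bar\beta)$, and $p$ has one zero from each pair. We say that $p$ is *resolved* when these choices are known.

A polynomial $P$ of degree at most $4n$ is called *regular* if $\|P\|_1\le n^C$ and both $P$ and $P^\#$ satisfy
$$|P(0)|\ge n^{-C},\qquad |P'(\beta)|\ge n^{-C}\ \text{ at every zero with }|\beta|\le1 .$$
The constants in the next proposition depend on the exponent in this definition.

**Proposition 1.** *Let $P$ be regular.*

*(a) Its zeros have moduli in $[n^{-C},n^C]$ and are at least $n^{-C}$ apart. Moreover, $|P(z)|$ is at least $n^{-C}$ times the distance from $z$ to the nearest zero.*

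*(b) A perturbation of the coefficients of size $\varepsilon\le n^{-C}$ leaves $P$ regular and moves each zero by at most $n^C\varepsilon$.*

*(c) Suppose that $P=pp^\#$ is known within $\delta\le n^{-C}$. Then $|p|\ge n^{-C}$ on the unit circle. Knowing $p$ within $n^{-C}$, up to a unimodular factor, resolves $p$. Once resolved, $p$ can be computed within $n^C\delta$ up to such a factor.*

*Proof.* The bounds on the moduli follow from those on the end coefficients. The second derivatives of $P$ and $P^\#$ are at most $n^C$ on $|z|\le1+1/n$. Taylor's formula and Rouché's theorem then give the separation and (b). At a zero we have $|P'(\beta)|=|\beta|^{\deg P-2}|(P^\#)'(1/\bar\beta)|$, so $|P'|\ge n^{-C}$ at all zeros. The rest of (a) follows from
$$\frac1{P(z)}=\sum_\beta \frac1{P'(\beta)(z-\beta)}.$$

In (c), $\|p\|_2^2$ is the middle coefficient of $P$, so $\|p\|_1\le n^C$. The zeros $\beta$ and $1/\bar\beta$ are separated, so both are at least $n^{-C}$ from the unit circle. Now (a) gives the lower bound on $|p|$. At a zero $\beta$ of $P$ in the unit disc, either $p(\beta)=0$ or
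$$|p(\beta)|=|P'(\beta)|/|(p^\#)'(\beta)|\ge n^{-C}.$$
An approximation of $p$ distinguishes these cases.

Finally, dividing from the highest coefficient when $|\beta|\le1$, and from the lowest otherwise, gives
$$\|p/(z-\beta)\|_1\le d\,\|p\|_1\qquad\text{whenever }p(\beta)=0. \tag{1}$$
Moving the zeros one at a time, each by at most $\varepsilon\le n^{-3}$, therefore changes $p$ by at most $2d^2\varepsilon\|p\|_1$. We rebuild $p$ from the selected approximate zeros and normalize it using $\|p\|_2$. ∎

Zeros can be approximated in time polynomial in the degree and the number of bits [19], so these operations are efficient.

### B. 2D Phase Retrieval

Let $\mathbf X$ be a real $M\times N$ matrix, with $M\ge N\ge2$ and $n=MN$. Put
$$X(z,w)=\sum_{i=0}^{M-1}\sum_{j=0}^{N-1}X(i,j)\,w^iz^j .$$
A Fourier intensity is a value $|X(z,w)|^2$ with $|z|=|w|=1$. The intensities are unchanged if $\mathbf X$ is negated or replaced by its *twin*, the rotation of $\mathbf X$ by $180^\circ$. We write $\operatorname{dist}$ for the Frobenius distance up to these operations.

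As in [5], let $x[iN+j]=X(i,j)$, so that $x(z)=X(z,z^N)$. Since $x$ is real, its autocorrelation $\mathbf r$ is determined by the $n$ intensities
$$|X(z,z^N)|^2,\qquad z=e^{2\pi i l/(2n-1)},\quad 0\le l<n .$$
We call these the *1D intensities*.

Our input model is
$$\mathbf X=\mathbf X_0+\sigma\mathbf G,\qquad |X_0(i,j)|\le1,\qquad n^{-\kappa}\le\sigma\le1. \tag{2}$$
Here $\mathbf X_0$ is an arbitrary real matrix, $\mathbf G$ has independent standard Gaussian entries, and $\kappa\ge0$ is fixed. The algorithm knows neither $\mathbf X_0$ nor $\sigma$.

**Theorem 2.** *For every integer $1\le\Delta\le n^{1/8}$ there are an explicit set of $k\le Cn/\Delta$ additional frequencies and a deterministic algorithm for which the following holds with high probability under (2). Suppose that the $n$ 1D intensities and the $k$ additional intensities are given with arbitrary errors of size at most*
$$\delta\le n^{-C}\Delta^{-C\Delta}.$$
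*Then the output satisfies $\operatorname{dist}(\widehat{\mathbf X},\mathbf X)\le n^C\delta$. The running time is at most*
$$\big(n\log(1/\delta)\big)^C\exp\!\big(C\Delta^2\log^2(\Delta\log n)\big).$$

The choice $\Delta=\lfloor\sqrt{\log n}/\log\log n\rfloor$ gives polynomial time and inverse polynomial noise tolerance, using
$$n+O\!\left(\frac{n\log\log n}{\sqrt{\log n}}\right)=(1+o(1))\,n$$
intensities in total. The leading constant is optimal, since fewer than $n$ measurements leave a continuum of solutions through almost every image.

The theorem also covers an $N\times\cdots\times N$ array with $d\ge2$ axes. Vectorizing the first $d-1$ axes produces an $N^{d-1}\times N$ matrix whose intensities are intensities of the array. Thus $(1+o(1))n$ measurements replace the roughly $2^{d-1}n$ that determine the full autocorrelation.

Our second result shows that the precision must grow as $k$ decreases.

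**Theorem 3.** *Let $\mathbf X=\mathbf G$. Suppose that an estimator receives $\mathbf r$ exactly, together with $k$ intensities or entries of the 2D autocorrelation, each rounded to a multiple of $\delta\le1$. There is an absolute constant $c>0$ such that, if*
$$k\log(5n^2/\delta)\le cn,$$
*then $\operatorname{dist}(\widehat{\mathbf X},\mathbf X)\ge c\sqrt n$ with probability at least $1-e^{-cn}$. The measurements may be chosen after seeing $\mathbf r$.*

Since $\|\mathbf G\|_F\approx\sqrt n$, this is a constant relative error. Tolerating noise $n^{-C}$ therefore requires $k=\Omega(n/\log n)$. Theorem 2 with $\Delta=\lfloor\log n/\log\log n\rfloor$ achieves it with $k=O(n\log\log n/\log n)$, in time $n^{O(\log n)}$.

## III. Reformulating the 2D Problem

### A. The Measurements

For a real number $t$, *line $t$* is the set of frequencies with $w=e^{2\pi it/M}$. On it the transform is the polynomial
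$$p_t(z)=X(z,e^{2\pi it/M})$$
of degree $N-1$. Measuring the line means taking $2N-1$ equispaced intensities on it, which gives $p_tp_t^\#$. Set
$$m=\lceil C_0(\Delta\log 2\Delta+\log n)\rceil,\qquad D=m\Delta,\qquad \tau=e^{-30m}.$$
The constant $C_0$ is chosen last. The constants in the error and probability estimates below do not depend on it, so every factor $n^C$ there is at most $e^{m/10}$. We assume $\delta\le\tau^2$.

Let $t_l=\lfloor M/4\rfloor+\tfrac14+l\Delta$. We measure two families of lines:

1. the lines $t_l$ and $t_l+\tau$, for $-m<l\le\lceil M/\Delta\rceil$;
2. the *starting strip*, consisting of the lines $t\in t_0+10^{-4}\mathbb Z$ with $|t-t_0|\le2D$.

Since $M\ge\sqrt n$ and $\Delta\le n^{1/8}$, we have $D=o(M/\Delta)$. There are thus $O(M/\Delta)$ lines and $O(n/\Delta)$ additional intensities.

The next three propositions are proved in the Appendix. Let $\omega=e^{2\pi i/N}$ and
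$$\Pi(z)=x(z)\,x^\#(z)\,x(\omega z)\,x^\#(\omega z).$$

**Proposition 4.** *With high probability, $\|x\|_1\le n^2$ and the polynomials $x$, $xx^\#$, $\Pi$ and $p_{t_l}p_{t_l}^\#$, for all measured $t_l$, are regular.*

We denote this event by $\mathcal G$.

A *block* of $x$ is a real zero or a conjugate pair of zeros. Its *coordinate* is the real zero, or the member of the pair in the upper half-plane. Partition the real axis into intervals of length $h$ and the upper half-plane into squares of side $h$. A *cell of size $h$* specifies the leading coefficient of $x$ and the intervals and squares that contain its block coordinates.

**Proposition 5.** *Let $h\le n^{-C}$. Conditionally on a cell of size $h$ that contains a regular polynomial, the joint density of the block coordinates is at most twice the uniform density on the product of their intervals and squares.*

**Proposition 6.** *With high probability, the data on the starting strip resolve all lines $t_l$ with $-m<l\le0$ in polynomial time, either all for $\mathbf X$ or all for its twin.*

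### B. From 2D to 1D

Let $f(t)=x(e^{2\pi it/n})$. Line $t$ meets the curve $w=z^N$ at $N$ points, where
$$f(t+\nu M)=p_t\big(\omega^\nu e^{2\pi it/n}\big),\qquad 0\le\nu<N. \tag{3}$$
A resolved line is known only up to a phase factor. We therefore work with a continuous branch of
$$\Theta(t)=\arg f(t+M)-\arg f(t),\qquad t\in\mathbb R.$$

Write the zeros of $xx^\#$ in the unit disc as $e^{2\pi i\gamma_j/n}$, with $\operatorname{Im}\gamma_j>0$ and $1\le j<n$. Put $s_j=1$ if this zero belongs to $x$, and $s_j=-1$ if its reflection does. Define
$$\Lambda_j(t)=\frac{\pi}{2in}\left[\cot\frac{\pi(t-\gamma_j)}n-\cot\frac{\pi(t-\bar\gamma_j)}n\right],\qquad \phi_j(t)=\Lambda_j(t+M)-\Lambda_j(t).$$
The functions $\phi_j$ depend only on $\mathbf r$. The signs $s_j$ are the unknowns of the 1D problem.

**Proposition 7.** *On $\mathcal G$ we have*
$$\Theta'(t)=\sum_{j=1}^{n-1}s_j\phi_j(t). \tag{4}$$
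*If line $t_l$ is resolved, then $\Theta$ modulo $2\pi$ and $\Theta'$ can be computed within $e^{-29m}$ at all points $t_l+\nu M$. Conversely, knowing $\Theta$ modulo $2\pi$ within $e^{-m}$ at these points resolves line $t_l$.*

*Proof.* For real $t$,
$$\frac d{dt}\arg\big(e^{2\pi it/n}-e^{2\pi i\gamma/n}\big)=\frac\pi n+\operatorname{Im}\left[\frac\pi n\cot\frac{\pi(t-\gamma)}n\right].$$
The last term equals $\Lambda_j(t)$ for $\gamma=\gamma_j$ and $-\Lambda_j(t)$ for $\gamma=\bar\gamma_j$. Summing over the zeros gives (4).

By Proposition 1, a resolved line $t_l$ also resolves line $t_l+\tau$, and both polynomials are then known within $n^C\delta$ up to phase. On the real axis $|f|\ge n^{-C}$, so $|\Theta'|,|\Theta''|\le n^C$. By (3), we obtain $e^{i\Theta}$ within $n^C\delta$ at $t_l+\nu M$ and at $t_l+\tau+\nu M$. A difference quotient gives $\Theta'$ within $n^C(\tau+\delta/\tau)\le e^{-29m}$.

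For the converse, $\mathbf r$ gives the moduli in (3), and $\Theta$ gives their successive phase differences. An inverse DFT yields $p_{t_l}$ within $n^Ce^{-m}$ up to phase. Proposition 1(c) then resolves it. ∎

### C. An Example

Consider the $2\times2$ matrix used in [5], for which
$$x(z)=-24+26z-9z^2+z^3=(z-2)(z-3)(z-4).$$
The zeros of $xx^\#$ in the unit disc are $1/2$, $1/3$ and $1/4$. The corresponding values $\phi_j(0)$ are $-\pi/120$ times $80$, $45$ and $32$, while $\Theta'(0)=157\pi/120$. At $t=0$, equation (4) reads
$$80s_1+45s_2+32s_3=-157 .$$
Its only solution in signs is $(-1,-1,-1)$, which selects the zeros $2,3,4$.

For a large image, (4) is a system of subset-sum equations in $n-1$ signs. We next show that it can be solved a few signs at a time.

## IV. Ambiguity Reduction

A *center* is a point $u=t_l+\nu M$ with $0\le l<\lceil M/\Delta\rceil$ and $0\le\nu<N$. Its *nodes* are $u,u-\Delta,\dots,u-(m-1)\Delta$. There are at most $2n$ centers.

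**Theorem 8.** *With high probability, the following holds at every center $u$, both for $\mathbf X$ and for its twin. Given $\mathbf r$ within $\tau^2$ and $\Theta'$ at the nodes within $e^{-29m}$, one can compute $\Theta(t)-\Theta(u)$ modulo $2\pi$ within $e^{-2m}$, for any $t\in[u,u+\Delta]$. The time required is $n^C\exp(C\Delta^2\log^2m)$.*

This leads to the following recovery procedure.

1. Compute the zero pairs of the 1D problem from $\mathbf r$.
2. Resolve the first $m$ lines from the starting strip.
3. Use the last $m$ resolved lines to extend $\Theta$ to the next line, and resolve that line. Repeat until all lines are resolved.
4. Read all the signs from $\Theta$, rebuild $x$, and reshape it into a matrix.

### A. Interpolation and Poles

Fix a center $u$. For a function $g$, let $\mathcal Ig$ be the polynomial of degree less than $m$ that agrees with $g$ at the nodes. For $\rho\ge D$, Lagrange's formula gives
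$$\max_{|t-u|\le\rho}|\mathcal Ig(t)|\le(4e\rho/D)^m\max_{\rm nodes}|g|. \tag{5}$$
Indeed, the moduli of the Lagrange polynomials sum to at most $(4\rho/\Delta)^{m-1}/(m-1)!$.

If $g$ is analytic and $|g|\le V$ on $|t-u|\le\rho'$, where $\rho'\ge2\rho$, then Hermite's contour formula for the remainder gives
$$\max_{|t-u|\le\rho}|g(t)-\mathcal Ig(t)|\le2V(4\rho/\rho')^m. \tag{6}$$
Both bounds hold for any node spacing, with $D$ equal to $m$ times that spacing.

The poles of $\phi_j$ are $\gamma_j,\bar\gamma_j,\gamma_j-M,\bar\gamma_j-M$ modulo $n$, and their residues have modulus $1/2$. Taken over all $j$, they are the zeros of $F(t)=\Pi(e^{2\pi it/n})$. On $\mathcal G$ they are distinct and have three properties.

**(P1)** For $\rho\ge\log n$, at most $C\rho$ poles lie in $|t-u|\le\rho$.

This is Jensen's formula, since $|F(u)|\ge n^{-C}$ and $|F(t)|\le n^Ce^{8\pi|\operatorname{Im}t|}$.

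**(P2)** If $\zeta$ is a pole and $Z$ is any finite set of other poles, then $\prod_{\zeta'\in Z}|\zeta-\zeta'|\ge n^{-C}$.

By symmetry we may assume $\operatorname{Im}\zeta>0$. Then $|F'(\zeta)|\ge n^{-C}$, and $|F|\le n^C$ on $|t-\zeta|\le1$. Jensen's formula for $F(t)/(t-\zeta)$ gives $\prod_{\zeta'\ne\zeta}\min(1,|\zeta-\zeta'|)\ge n^{-C}$.

**(P3)** Let $10\le\rho\le n/10$. Subtract from $\phi_j$ its principal parts at all poles within $3\rho/2$ of $u$, and possibly at further poles within $3\rho$. The remainder is analytic and bounded by $1$ on $|t-u|\le\rho$.

This follows from $(\pi/n)\cot(\pi t/n)=1/t+O(1/n)$ for $|\operatorname{Re}t|\le n/2$.

### B. Excluding Integer Relations

Put $\rho_i=1000^iD$ for $1\le i\le4$. Let $J(\rho)$ be the set of indices $j$ for which $\phi_j$ has a pole in $|t-u|\le\rho$. Define $\|g\|_u$ as the Euclidean norm of the coefficients of $\mathcal Ig$ in the variable $(t-u)/\rho_3$. Then $|\mathcal Ig|\le\sqrt m\,\|g\|_u$ on $|t-u|\le\rho_3$.

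Set
$$A=\exp\frac{c_0m}{\Delta\log m},\qquad q=\left\lfloor\frac m{100\log m}\right\rfloor,$$
where $c_0>0$ is a small constant fixed below. We have $A=e^{o(m)}$. Taking $C_0$ large makes $A$ exceed any prescribed constant.

A *relation at $u$* is an integer vector $a$, supported on $J(\rho_4)$, such that
$$\|a\|_2\le A\sqrt D,\qquad \Big\|\sum_ja_j\phi_j\Big\|_u\le An .$$
Relations among distant poles may exist. The point is that no relation involves a nearby pole.

**Proposition 9.** *With high probability, every relation at every center vanishes on $J(\rho_1)$.*

*Proof.* We begin with a deterministic estimate. Let $\rho\ge D$ and $\rho'=500\rho\le\rho_3$. Suppose that
$$\Psi(t)=\sum_{i=1}^{\mu}\frac{b_i}{t-\zeta_i}+H(t)$$
vanishes at the nodes, where $\mu\le16q$, $|\zeta_i-u|\le3\rho'$ and $|\zeta_1-u|\le\rho$. Suppose also that $H$ is analytic on $|t-u|\le\rho'$, and that $|H|$ and all $|b_i|$ are at most $An^2$.

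The analytic function $\Psi(t)\prod_i(t-\zeta_i)$ has zero interpolant. Applying (6) to it at $\zeta_1$ gives
$$|b_1|\prod_{i>1}|\zeta_1-\zeta_i|\le2(\mu+1)An^2(4\rho_3)^\mu\,125^{-m}\le2^{-\mu}e^{-3m}. \tag{7}$$
The last step uses $8\rho_3\le m^3$, so that $(8\rho_3)^\mu\le e^{m/2}$.

*Relations with fewer than $2q$ nonzero entries in $J(\rho_2)$.* Assume $\mathcal G$, and let $\Psi$ be $\sum a_j\phi_j$ minus its interpolant. Take $\rho=\rho_1$ and separate the principal parts at the poles within $\rho_2=2\rho'$ of $u$. There are at most $8q$ of them, and (P3) shows that (7) applies.

If $a_j\ne0$ for some $j\in J(\rho_1)$, we may choose $\zeta_1$ with $|b_1|\ge1/2$. By (P2), the left side of (7) is then at least $n^{-C}$. This is a contradiction.

*Relations with at least $2q$ nonzero entries in $J(\rho_2)$.* We show that such relations are unlikely to exist. Choose $h=n^{-C}$ so small that, across any cell meeting $\mathcal G$, each pole moves by at most $1$ and by at most one tenth of the separation guaranteed by (P2). Condition on such a cell and label the zeros by their intervals and squares. Fix a reference point of $\mathcal G$ in the cell, and denote its index sets by $J^\circ(\rho)$.

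Every relation occurring in the cell is supported on $J^\circ(\rho_4+1)$. By (P1), this set has at most $CD$ elements, and hence $\|a\|_1\le CAD$. The number of possible vectors $a$ is therefore at most
$$(CA)^{CD}\le\exp(Cc_0m^2/\log m). \tag{8}$$

Fix such a vector with at least $2q$ nonzero entries in $J^\circ(\rho_2+1)$. Select $q$ of these indices from distinct blocks, and freeze all other blocks. Suppose that $a$ is a relation for two polynomials $x,\tilde x\in\mathcal G$ in the cell that differ only in the selected blocks. Let $\Psi$ be
$$\sum_ja_j(\phi_j-\tilde\phi_j)$$
minus its interpolant. At most $2q$ indices contribute to this sum.

Take $\rho=2\rho_2$, so that $\rho'=\rho_3$. For the contributing indices, separate the principal parts at the poles $\zeta$ of $\phi_j$ within $2\rho_3$ of $u$, and at the corresponding poles $\tilde\zeta$ of $\tilde\phi_j$. This gives at most $16q$ terms, and (7) applies again.

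Each selected index has a pole $\zeta_1$ within $\rho$ of $u$, with $|b_1|\ge1/2$. For every other pole $\zeta$ we have $|\zeta_1-\tilde\zeta|\ge|\zeta_1-\zeta|/2$. Thus (7) and (P2) give
$$|\zeta_1-\tilde\zeta_1|\le n^Ce^{-3m}.$$
The two coordinates of the corresponding block then differ by at most $n^Ce^{-3m}\le he^{-m}$.

It follows that the configurations in $\mathcal G$ for which $a$ is a relation lie in a product of $q$ sets, each of diameter at most $he^{-m}$. By Proposition 5 and Fubini's theorem, their conditional probability is at most $2e^{-mq}$.

Since $mq\ge m^2/(200\log m)$, we can fix $c_0$ so that the union bound over (8) is at most $2\exp(-m^2/(400\log m))\le n^{-3}$. Averaging over cells and summing over centers completes the proof. ∎

### C. Proof of Theorem 8

We use three results on rational lattices. The shortest and closest vector problems in rank $d$ can be solved deterministically in time $2^{O(d)}$ times a polynomial in the input length [20]. For $d\ge2B$, slide reduction approximates the shortest vector within a factor $B^{O(d/B)}$, using polynomially many exact computations in rank at most $B$ [21], [22, Theorem 1.1]. A $\gamma$-approximation algorithm for the shortest vector gives a $\gamma^2\sqrt d$-approximation for the closest vector, with polynomial overhead [23].

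Consequently, for $B\ge3$, the closest vector can be approximated within $B^{Cd/B}$ in time $2^{CB}$ times a polynomial. When $d<2B$ we use the exact algorithm.

Assume $\mathcal G$ and the conclusion of Proposition 9. Both are unchanged on passing to the twin. From the approximate poles, compute a set $J$ with $J(\rho_4/2)\subseteq J\subseteq J(\rho_4)$. For $a\in\mathbb Z^J$ define
$$Q(a)^2=\frac{\|a\|_2^2}D+\frac1{n^2}\Big\|\Theta'-\sum_{j\in J}a_j\phi_j\Big\|_u^2 .$$
Minimizing $Q$ is a closest vector problem of rank $|J|\le CD$.

By (P3), the function $\sum_{j\notin J}s_j\phi_j$ is analytic and bounded by $n$ on $|t-u|\le\rho_4/4$. By (6), its norm $\|\cdot\|_u$ is at most $2n$. Equation (4) therefore shows that the true signs satisfy $Q(s|_J)\le C$.

We have only approximate data, which we round to $O(m)$ bits. By (5), the resulting change in $Q(a)$ is at most
$$e^{-5m}(1+\|a\|_1)\le\tfrac12\big(1+Q(a)\big).$$
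Take $B=\lceil C\Delta^2\log^2m\rceil$, with $C$ large enough that the approximation factor is at most $\sqrt A$. We obtain an integer vector $a$ with $Q(a)\le C\sqrt A$. Since $A$ is large, $a-s|_J$ is a relation. Proposition 9 gives
$$a_j=s_j\qquad\text{for all }j\in J(\rho_1).$$

Now compute $J'$ with $J(\rho_1/2)\subseteq J'\subseteq J(\rho_1)$. The function
$$g=\Theta'-\sum_{j\in J'}s_j\phi_j$$
is analytic and bounded by $n$ on $|t-u|\le250D$. Its values at the nodes are known within $e^{-28m}$. By (5) and (6), interpolation gives $g$ within $e^{-3m}$ on $[u,u+\Delta]$.

The integrals of the $\phi_j$ are explicit differences of arguments. Integrating $\Theta'=g+\sum_{J'}s_j\phi_j$ from $u$ to $t$ proves the theorem. ∎

### D. Proof of Theorem 2

Assume the conclusions of Propositions 4 and 6 and of Theorem 8. Replacing $\mathbf X$ by its twin if necessary, we have resolved the lines $t_{1-m},\dots,t_0$.

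Suppose that the lines up to $t_l$ are resolved. Proposition 7 supplies $\Theta(u)$ and the input of Theorem 8 at each center $u=t_l+\nu M$. We obtain $\Theta$ modulo $2\pi$ within $e^{-m}$ on each interval $[u,u+\Delta]$. By Proposition 7, the values at the right endpoints resolve line $t_{l+1}$. This line is then recomputed from its own measurements, so the next step begins with the same accuracy.

At the end, the intervals cover $\mathbb R/n\mathbb Z$. Consider the polynomial $K(z)=x(\omega z)x^\#(z)$. For $z=e^{2\pi it/n}$ with $t$ real,
$$K(z)=z^{n-1}|f(t+M)|\,|f(t)|\,e^{i\Theta(t)}.$$
An inverse DFT therefore gives $K$ within $n^Ce^{-m}$.

Let $\beta$ be a zero of $xx^\#$ in the unit disc. If $x^\#(\beta)=0$, then $K(\beta)=0$. If $x(\beta)=0$, then
$$|K(\beta)|=\frac{|\Pi'(\beta)|}{|x'(\beta)\,x^\#(\omega\beta)|}\ge n^{-C}.$$
This resolves $x$, and Proposition 1(c) recovers it up to sign within $n^C\delta$.

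There are at most $2n$ lattice problems, and all other operations take polynomial time. Since $\log m=O(\log(\Delta\log n))$, the running time is as stated. The assumed bound on $\delta$ implies $\delta\le\tau^2$. ∎

## V. The Limit of Ambiguity Reduction

We now prove Theorem 3. The main step is to show that, given $\mathbf r$, the conditional law of $x$ is spread over exponentially many distant vectors. In this section all constants are absolute, and we normalize $f(t)=n^{-1/2}x(e^{2\pi it/n})$.

### A. Zeros That Can Be Reflected

A *site* is a point $u\in10\mathbb Z\cap[n/8,3n/8]$. The discs $U_u=\{|t-u|\le4\}$ are disjoint, and Parseval's identity gives
$$\sum_u\|f\|_{L^2(U_u)}^2\le C\|x\|_2^2. \tag{9}$$
Let $e_u$ be the $L^2(U_u)$ distance from $f$ to the function $t-u-i$. Call $u$ *marked* if $e_u<1/100$.

At a marked site, the mean value inequality shows that these two functions differ by at most $1/100$ on $|t-u|\le3$. Hence $f$ has exactly one zero $\gamma$ in that disc, and
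$$|\gamma-u-i|\le\tfrac1{100},\qquad |f'(\gamma)|\le2,\qquad |f(\bar\gamma)|\ge1. \tag{10}$$

The covariance of $f(u+t)$ and $f(u+t')$ tends to $\int_0^1e^{2\pi is(t-\bar t')}ds$, and their pseudo-covariance is $O(1/n)$. Both statements are uniform over sites and bounded $t,t'$. Thus $f(u+\cdot)$ converges in law to $\int_0^1e^{2\pi ist}\,dW(s)$, where $W$ is complex Brownian motion.

The support of this Gaussian law contains the closed span of the functions $e^{2\pi ist}$, $0\le s\le1$. In particular it contains $t-i$. Therefore $\Pr(e_u<1/200)\ge c$ at every site.

The sum $\sum_u\max(0,1/100-e_u)$ has mean at least $cn$. By (9), it is $C\sqrt n$-Lipschitz in $x$. Gaussian concentration shows that there are at least $c_1n$ marked sites with probability $1-e^{-cn}$, for some $c_1>0$. We call such an $x$ *rich*.

### B. Proof of Theorem 3

Given $\mathbf r$, almost surely only finitely many vectors are possible. Let $\lambda$ denote their conditional probabilities.

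For a set $T$ of marked sites, let $S$ consist of the corresponding zeros $\beta=e^{2\pi i\gamma/n}$ of $x$ and their conjugates. Obtain $x_T$ by replacing each $\beta\in S$ by $\beta^*=1/\bar\beta$, and multiplying the leading coefficient by $\prod_S|\beta|$. Then $x_T$ is real and has autocorrelation $\mathbf r$. We claim that
$$\lambda(x_T)\ge e^{-C|T|}\lambda(x). \tag{11}$$

The Gaussian density is the same at $x$ and $x_T$. By change of variables, the ratio $\lambda(x_T)/\lambda(x)$ is the absolute Jacobian of the locally defined map $x\mapsto x_T$.

In terms of the leading coefficient and the block coordinates, Lebesgue measure has density proportional to
$$|x[n-1]|^{n-1}\prod_{i<j}|\beta_i-\beta_j|. \tag{12}$$
Since $|\beta|=1-O(1/n)$ on $S$, the leading coefficient and the maps $\beta\mapsto\beta^*$ contribute a factor at least $e^{-C|T|}$. The ratio of the Vandermonde products is
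$$\prod_{\beta\in S}\frac{|x(\beta^*)|}{|\beta^*-\beta|\,|x'(\beta)|}\ \prod_{\{\alpha,\beta\}\subset S}\frac{|\alpha-\beta|^2}{|1-\alpha\bar\beta|^2}.$$
By (10), each factor in the first product is at least $c$. The identity
$$|1-\alpha\bar\beta|^2=|\alpha-\beta|^2+(1-|\alpha|^2)(1-|\beta|^2)$$
shows that each factor in the second is at least $\exp(-C/(n|\alpha-\beta|)^2)$. The arguments of the points of $S$ are $c/n$-separated, so the second product is at least $e^{-C|T|}$. This proves (11).

Fix a ball of radius $\varepsilon\sqrt n$. Let $E$ be the set of rich vectors in it that have autocorrelation $\mathbf r$. Consider all pairs $(x,T)$ with $x\in E$ and $|T|=\ell=\lceil\theta n\rceil$. The constants $\theta$ and then $\varepsilon$ will be chosen small.

We bound the number of pairs that give the same vector $y=x_T$. The vector $y$ and the set $T$ determine $x$, because only one zero lies within distance $3$ of each site in $T$.

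Suppose that $x_T=\tilde x_{\tilde T}$ and $u\in T\setminus\tilde T$. For the zero $\gamma$ at $u$ we have $\tilde f(\bar\gamma)=0$ and $|f(\bar\gamma)|\ge1$. Hence $\|f-\tilde f\|_{L^2(U_u)}\ge1$. The same holds with the two pairs exchanged.

By (9), $T$ and $\tilde T$ differ in at most $C\varepsilon^2n$ sites. If $\varepsilon$ is small in terms of $\theta$, at most $e^{\theta n}$ pairs give the same $y$.

Each $x\in E$ has at least $(c_1/2\theta)^\ell$ choices of $T$. Summing (11) gives
$$\lambda(E)\,(c_1/2\theta)^\ell e^{-C\ell}\le e^{\theta n}.$$
Choose $\theta$ so that $c_1/2\theta\ge e^{C+2}$. Then $\lambda(E)\le e^{-\theta n}$.

Finally, $\|x\|_2^2\le2n$ with probability $1-e^{-cn}$. On that event every measurement has modulus at most $2n^2$, so it has at most $5n^2/\delta$ rounded values. For a fixed $\mathbf r$, the estimator then has at most $(5n^2/\delta)^k$ outputs. Allowing for sign and twin, the probability that its error is at most $\varepsilon\sqrt n$ is bounded by
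$$2e^{-cn}+4(5n^2/\delta)^ke^{-\theta n}.$$
This proves the theorem when its constant is small enough. A randomized estimator is handled by conditioning on its random choices. ∎

## VI. Conclusion

We showed that the reduction of 2D phase retrieval to a constrained 1D problem can be made efficient and stable with only $o(n)$ additional measurements. For randomly perturbed real images, the oversampling ratio of two proposed in [4] is thus attained asymptotically in polynomial time. We also determined, up to a factor of order $\log\log n$, how many measurements must be added to the 1D autocorrelation to tolerate inverse polynomial noise.

The result is asymptotic and its constants are large. The frequencies are designed rather than taken from a coarse Cartesian grid, and they include closely spaced pairs of lines. We leave open whether such a grid suffices, and whether polynomial time is possible with $n/(\log n)^{1-o(1)}$ additional measurements.

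## Appendix

### A. Proof of Propositions 4 and 5

With high probability $\|x\|_1\le n^2$. All failure events below are intersected with this event.

We use the following net bound repeatedly. Suppose that a random vector in $\mathbb R^b$ depends on a parameter and is $n^C$-Lipschitz in it when $\|x\|_1\le n^2$. Suppose that its density is at most $V$ for each parameter value, and that the parameter set has an $\eta$-net of size $n^C\eta^{-a}$. A union bound gives
$$\Pr(\text{the vector has norm at most }\eta\text{ somewhere})\le n^CV\eta^{b-a}. \tag{13}$$

*Regularity of $x$.* Let $|z|\le1$. For real $z$, the vector $(x(z),x'(z))\in\mathbb R^2$ has density at most $n^C$. For $|\operatorname{Im}z|\ge y$, it has density at most $n^Cy^{-4}$ in $\mathbb R^4$. To see the latter, condition on all but the first four coefficients. The resulting confluent Vandermonde determinant has modulus $|z-\bar z|^4$.

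For $\eta\le y$, two applications of (13) bound the probability of a zero with $|\beta|\le1$ and $|x'(\beta)|\le\eta$ by
$$n^C(y+\eta^2y^{-4}).$$
Choose first $y$ and then $\eta$ as small inverse powers of $n$. The same argument applies to $x^\#$, and the end coefficients are at least $n^{-C}$ in modulus with high probability. Thus $x$ is regular.

*Proof of Proposition 5.* By (12), the conditional density is proportional to
$$\prod_{i<j}|\beta_i-\beta_j|\;\exp\!\big(-\|x-x_0\|_2^2/2\sigma^2\big),$$
where $x_0$ is the vectorization of $\mathbf X_0$. If the cell contains a regular polynomial and $h$ is small, its intervals and squares are separated, and its squares are separated from the real axis. By Proposition 1(a) and (1), the logarithm of the density varies across the cell by at most $n^Ch\le\log2$. ∎

*Regularity of $xx^\#$ and $\Pi$.* By Proposition 1(a), it suffices to separate the zeros of the four factors of $\Pi$. We need
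$$|\beta-\omega\beta'|,\quad|\beta\beta'-1|,\quad|\beta\beta'-\omega^{\pm1}|\ \ge\ \eta$$
for all zeros $\beta,\beta'$ of $x$, with $\eta$ an inverse power of $n$. For $\beta=\beta'$ the first bound follows from regularity of $x$.

In every other case, condition on a cell as in Proposition 5. Given the other blocks, a violation confines one block coordinate to within $n^C\eta$ of at most two points, a line, or the unit circle. The last two possibilities occur only for a nonreal pair $\beta'=\bar\beta$. Each violation therefore has probability at most $n^C\eta/h$. A union bound with $\eta$ small enough proves the claim.

*Regularity on a line.* Put $d=N-1$ and write $p_t(z)=\sum_{j=0}^dv_j(t)z^j$. Suppose that $t$ is real and $|\sin(2\pi t/M)|\ge1/M$, as holds for every $t_l$. The coefficients $v_j(t)$ are independent. The first two rows of $\mathbf G$ ensure that each has planar density at most $n^C$.

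It suffices to exclude the following events, where $|z|\le1$:

1. An end coefficient of $p_t$ has modulus at most $\eta$.
2. The polynomial $p_t$ and its derivative are both at most $\eta$ in modulus at some $z$, or the same holds for $p_t^\#$.
3. Both $|p_t(z)|$ and $|p_t^\#(z)|$ are at most $\eta$ at some $z$.

By (13), the first two events have probability at most $n^C\eta^2$.

For the third, put $y=\sqrt\eta$. The pair $(p_t(z),\overline{p_t^\#(z)})$ is an affine function of $(v_0,v_d)$ with complex determinant $1-|z|^{2d}$. The region $|z|\le1-y$ therefore contributes at most $n^C\eta^2y^{-2}$. In the remaining annulus, the event forces $|p_t|\le n^Cy$ somewhere on the unit circle. This has probability at most $n^Cy$.

The total is at most $n^C\sqrt\eta$. A union bound covers any prescribed family of polynomially many such lines, and Proposition 4 follows. ∎

### B. Proof of Proposition 6

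For complex $t$ define $p_t$ by the same formula, and put
$$R_t(z)=p_t(z)\,(p_{\bar t})^\#(z)=p_t(z)\sum_{j=0}^dv_j(-t)z^{d-j}.$$
Its coefficients are entire in $t$ and bounded by $n^4e^{2\pi|\operatorname{Im}t|}$. For real $t$ they are the measured data. The second factor has the same zeros as the polynomial $p_t$ of the twin.

Let $\Omega$ be the rectangle $|\operatorname{Re}t-t_0|\le D$, $|\operatorname{Im}t|\le L$. Divide it into squares of side $h$ by the lines $\operatorname{Re}t\in t_0+h\mathbb Z$ and $\operatorname{Im}t\in h(\mathbb Z+\frac12)$. Here $1/h$ is an integer and $L\in h(\mathbb Z+\frac12)$. Let $\Gamma$ be the union of the edges. It contains $t_{1-m},\dots,t_0$.

We will choose $L=O(\log n)$ and $1/h=n^{O(1)}$ independently of $C_0$. We may therefore assume $L+1\le10^{-4}m$. On $\Omega$ we have $w=e^{2\pi it/M}=i+o(1)$.

*Regularity on $\Gamma$.* We claim that, with high probability, $R_t$ is regular for every $t\in\Gamma$. The exponent may depend on the choices of $L$ and $h$.

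Appendix A gives regularity at the polynomially many real points of $\Gamma$. By Proposition 1(b), it persists on the part of $\Gamma$ with $|\operatorname{Im}t|\le y$, for some $y=n^{-C}<h/2$.

On the rest of $\Gamma$ we exclude the same three events as before, with $(p_{\bar t})^\#$ as the second factor. The parameter set has one more dimension, so the first two events have probability at most $n^C\eta$.

For the third, the Vandermonde matrix at $w,\bar w,1/w,1/\bar w$ has bounded entries and determinant at least $c(y/M)^2$ in modulus. Using the first four rows of $\mathbf G$, we see that the real covariance matrix of $(v_j(t),v_j(-t))_{0\le j\le d}$ is at least $c\sigma^2(y/M)^4$ times the identity. The two factors of $R_t(z)$ are linear forms in disjoint sets of these coordinates, and each form has norm at least one. Their joint density is thus at most $n^Cy^{-8}$.

By (13), the third event has probability at most $n^C\eta y^{-8}$. Taking $\eta$ small proves the claim.

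It follows that
$$\Sigma=\{(z,t):t\in\Gamma,\ p_t(z)=0\}$$
is a $d$-sheeted covering of $\Gamma$, disjoint from the corresponding covering for the twin.

*Connectedness of $\Sigma$.* This is immediate for $d=1$, so let $d\ge2$. In this part the constants do not depend on $L$ or $h$. Define
$$\Phi(t)=\sum_{p_t(\beta)=0}\frac{\max(1,|\beta|)^{d-2}}{|p_t'(\beta)|}.$$
Using either the first two or the last two rows of $\mathbf G$, each $v_j(t)$ has density at most $\sigma_t^{-2}$, where $\sigma_t=c\sigma\max(1,|w|^{M-2})$.

Condition on $v_1,\dots,v_d$ and change variables from $v_0$ to a zero of $p_t$. The Jacobian is $|p_t'|^2$, so
$$\mathbb E\sum_{\substack{p_t(\beta)=0\\|\beta|\le1}}|p_t'(\beta)|^{-3}\le\sigma_t^{-2}\int_{|z|\le1}\mathbb E|p_t'(z)|^{-1}\,dA(z)\le C\sigma_t^{-3}.$$
The same bound holds for $p_t^\#$. Hence $\mathbb E\,\Phi(t)^3\le CN^2\sigma_t^{-3}$.

Introduce the entire function
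$$\psi(t)=\exp\!\big(\pi i(1-2/M)(t-t_0)-(t-t_0)^2/L\big).$$
For $t\in\Omega$ it satisfies
$$|\psi(t)|/\sigma_t\le C\sigma^{-1}\exp\!\big(-2|\operatorname{Im}t|-(\operatorname{Re}t-t_0)^2/L\big).$$
The exponential is at most $1$ on $\Omega$ and at most $e^{-L}$ on $\partial\Omega$. By Markov's inequality, with high probability
$$\int_\Gamma(|\psi|\Phi)^3\,|dt|\le n^C/h,\qquad\int_{\partial\Omega}|\psi|\Phi\,|dt|\le n^Ce^{-L}. \tag{14}$$

Assume $\mathcal G$ and (14), and suppose that $\Sigma$ is disconnected. Then two zeros $\beta_1,\beta_2$ of $p_{t_0}$ lie in different components. Let $\Sigma_1$ be the component containing $\beta_1$, and set
$$g(z)=\frac{p_{t_0}(z)}{(z-\beta_1)(z-\beta_2)},\qquad H(t)=\sum_{(\beta,t)\in\Sigma_1}\frac{g(\beta)}{p_t'(\beta)}.$$
By (1), $|H|\le n^C\Phi$ on $\Gamma$. At $t_0$ only the term $\beta_1$ survives, so
$$|H(t_0)|=|\beta_1-\beta_2|^{-1}\ge n^{-C}. \tag{15}$$

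Call a closed square *bad* if it contains a zero of $v_d(t)$ times the discriminant of $p_t$. This product is a nonzero polynomial in $w$ of degree at most $2n$, and $t\mapsto w$ is injective on $\Omega$. There are thus at most $8n$ bad squares. Since $R_{t_0}$ is regular on $\mathcal G$, they are at distance at least $n^{-C}$ from $t_0$ when $h$ is small.

On every other square the zeros of $p_t$ are single-valued analytic functions, so $H$ extends analytically from its boundary. The extensions agree on common edges. The point $t_0$ is the midpoint of an edge between two of these squares.

Apply Cauchy's formula to $H(t)\psi(t)/(t-t_0)$ on the union of the squares that are not bad. Its boundary lies in $\partial\Omega$ and in the edges of bad squares, and those edges have total length at most $32nh$. Hölder's inequality and (14) give
$$|H(t_0)|\le n^C\big(e^{-L}+h^{2/3}h^{-1/3}\big)=n^C\big(e^{-L}+h^{1/3}\big).$$
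This contradicts (15) when $L$ is a large multiple of $\log n$ and $1/h$ is a large power of $n$. We fix these choices. Then $\Sigma$ is connected. Its image under $(z,t)\mapsto(1/\bar z,\bar t)$ is the covering for the twin, which is therefore connected as well.

*The computation.* Given $t\in\Gamma$, interpolate the coefficients of $R_t$ from the $m$ consecutive strip lines ending at the one nearest to $\operatorname{Re}t$. Apply (5) and (6) with spacing $10^{-4}$, $\rho=10^{-4}m$ and $\rho'=m$. The error is at most
$$2n^4\big(4\cdot10^{-4}e^{2\pi}\big)^m+(4e)^m\delta\le e^{-m}.$$

Compute the zeros of $R_t$ at points spaced $n^{-C}$ apart along $\Gamma$, including its vertices and the points $t_{1-m},\dots,t_0$. By Proposition 1, matching nearest zeros at consecutive points follows the true branches.

The resulting graph has exactly two components. One consists of the zeros for $\mathbf X$, and the other of the zeros for its twin. Choosing either component resolves all $m$ lines consistently, in polynomial time. ∎

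## References

[1] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes," *J. Fourier Anal. Appl.*, vol. 21, 2015.

[2] Y. M. Bruck and L. G. Sodin, "On the ambiguity of the image reconstruction problem," *Opt. Commun.*, vol. 30, 1979.

[3] M. H. Hayes, "The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, 1982.

[4] J. Miao, D. Sayre, and H. N. Chapman, "Phase retrieval from the magnitude of the Fourier transforms of nonperiodic objects," *J. Opt. Soc. Am. A*, vol. 15, 1998.

[5] D. Kogan, Y. C. Eldar, and D. Oron, "On the 2D phase retrieval problem," *IEEE Trans. Signal Process.*, vol. 65, 2017; arXiv:1605.08487.

[6] R. Beinert and G. Plonka, "Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain," arXiv:1604.04493, 2016.

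[7] R. G. Lane, W. R. Fright, and R. H. T. Bates, "Direct phase retrieval," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 35, 1987.

[8] D. Izraelevitz and J. S. Lim, "A new direct algorithm for image reconstruction from Fourier transform magnitude," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 35, 1987.

[9] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," *Appl. Comput. Harmon. Anal.*, vol. 39, 2015.

[10] K. Huang, Y. C. Eldar, and N. D. Sidiropoulos, "Phase retrieval from 1D Fourier measurements: Convexity, uniqueness, and algorithms," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[11] A. Andoni, D. Hsu, K. Shi, and X. Sun, "Correspondence retrieval," in *Proc. COLT*, 2017.

[12] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *Proc. NeurIPS*, 2021.

[13] A. Barnett, C. L. Epstein, L. Greengard, and J. Magland, "Geometry of the phase retrieval problem," *Inverse Problems*, vol. 36, 2020.

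[14] H. V. Deighton, M. S. Scivier, and M. A. Fiddy, "Solution of the two-dimensional phase-retrieval problem," *Opt. Lett.*, vol. 10, 1985.

[15] M. van Hoeij, "Factoring polynomials and the knapsack problem," *J. Number Theory*, vol. 95, 2002.

[16] A. M. Frieze, "On the Lagarias–Odlyzko algorithm for the subset sum problem," *SIAM J. Comput.*, vol. 15, 1986.

[17] A. J. Sommese, J. Verschelde, and C. W. Wampler, "Symmetric functions applied to decomposing solution sets of polynomial systems," *SIAM J. Numer. Anal.*, vol. 40, 2002.

[18] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[19] V. Y. Pan, "Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding," *J. Symbolic Comput.*, vol. 33, 2002.

[20] D. Micciancio and P. Voulgaris, "A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations," *SIAM J. Comput.*, vol. 42, 2013.

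[21] N. Gama and P. Q. Nguyen, "Finding short lattice vectors within Mordell's inequality," in *Proc. STOC*, 2008.

[22] D. Aggarwal, J. Li, P. Q. Nguyen, and N. Stephens-Davidowitz, "Slide reduction, revisited—filling the gaps in SVP approximation," in *Proc. CRYPTO*, 2020; arXiv:1908.03724.

[23] C. Dubey and T. Holenstein, "Approximating the closest vector problem using an approximate shortest vector oracle," in *Proc. APPROX-RANDOM*, 2011.
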